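\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\wass}{\mathsf{W}_2}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title{\textbf{\Large What Labeled Data Are Worth in\\ Wasserstein-Robust Quickest Change Detection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
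The distributionally robust CuSum test of Xie, Liang, and Veeravalli detects a change from a known distribution into one of $M$ Wasserstein balls, each centered at a labeled sample. Its delay guarantee deteriorates like $\log M$. This paper asks what happens when the labeled samples are withheld, so that one test must serve every ball of radius at least $r$ and relative entropy at least $I_*$. For the quadratic Wasserstein distance on $[0,1]^d$, a single test is shown to be first-order minimax for all these balls, uniformly. For small fixed $r$ and mean time to false alarm $\gamma$, the optimal additional delay is of exact order $(\log\gamma)^{d/(d+4)}$ when $d\le6$. When $d\ge7$, it is $(\log\gamma)^{(d^2-d-4)/(d^2+d+2)}$, up to a power of $\log\log\gamma$. The second exponent is caused by the creases of the least favorable log-likelihood ratios. For $d\le6$, the exact order of the worst-case cost of $M$ scenarios is also found for every $M$.
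}

\section{Introduction}

In quickest change detection (QCD), an observer watches a data stream and must react soon after its distribution changes, subject to a mean time to false alarm of at least $\gamma$. If the pre-change distribution $Q$ and the post-change distribution $P$ are known, the Cumulative Sum (CuSum) test is optimal, with delay about $\log\gamma/\KL(P\|Q)$ \citep{lorden,moustakides}.

When $P$ is unknown, one can try to learn it online. Mixture and generalized likelihood ratio rules do so in parametric families \citep{pollak,lai}. Non-parametric versions rely on density estimation \citep{liang}, and \citet{halme} bound their additional delay by a power of $\log\gamma$ when the density can be estimated at a polynomial rate. \citet{ramdas} obtains first-order optimality in great generality, at each fixed $P$. No such guarantee is uniform over $\{P:\KL(P\|Q)\ge I_*\}$, because this set comes arbitrarily close to $Q$ in total variation. In fixed-sample testing, \citet{zeitouni} overcame a related obstacle by smoothing in a weak metric.

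The minimax robust approach instead fixes an uncertainty set and tunes the CuSum test to its least favorable distribution (LFD) \citep{unnikrishnan,molloy}. \citet{xie} take this set to be a Wasserstein ball around a labeled post-change sample, and they compute the LFD. With $M$ scenarios, their distributionally robust (DR) CuSum test runs $M$ statistics and raises the threshold by $\log M$. It is first-order minimax for fixed $M$.

In this paper, we ask how much delay the labeled samples save. Withholding them amounts to taking $M=\infty$, where the guarantee for the DR-CuSum test is void. Guarantees based on density estimation do not apply either, since a Wasserstein ball contains arbitrarily rough and singular distributions.

The closest statistical problem is prediction under a misspecified model \citep{feder}. For regression classes with entropy $\delta^{-p}$, $p>2$, \citet{rakhlin} bound the misspecified excess risk by $n^{-1/p}$, and they exhibit a class with lower bound $n^{-1/(p-1)}$. The well-specified rate is $n^{-2/(p+2)}$. Here $p=d/2$, so these rates suggest an additional delay $(\log\gamma)^\alpha$ with $\alpha$ equal to $1-2/d$, $1-2/(d-2)$, or $d/(d+4)$. For $d\ge7$, the answer is none of these.

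We make three contributions.
\begin{enumerate}
\item We construct a test that uses no labeled data and is first-order minimax for all the balls at once. It adds goodness-of-fit evidence to a finite family of likelihood ratios.
\item We show that its additional delay has the optimal exponent in every dimension. The upper bound rests on an entropy estimate for second differences of convex functions. The lower bound rests on a random convex crease that is hard to detect.
\item We show that the $\log M$ penalty of the DR-CuSum test has the optimal worst-case order as long as $\log M\le(\log\gamma)^{d/(d+4)}$. For $d\le6$, the optimal penalty stops growing at that point.
\end{enumerate}

Section~\ref{sec:setup} states the problem and the main theorem. Section~\ref{sec:gof} develops the goodness-of-fit test, and Section~\ref{sec:upper} turns it into a change detector. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists what remains open. Two technical lemmas are proved in the appendices.

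\section{Problem Setup}\label{sec:setup}

The observations $X_1,X_2,\ldots$ are independent and lie in $\cX=[0,1]^d$. They have law $Q$ before an unknown time $\nu$ and law $P$ from then on. The law $Q$ is known and has a density bounded away from $0$ and $\infty$. We write $\E_\nu^P$ for expectation in this model, $\E^P$ when $\nu=1$, and $\E_\infty$ when there is no change. Set
\[
\cC(\gamma)=\{\tau:\E_\infty\tau\ge\gamma\},\qquad
\WADD^P(\tau)=\sup_{\nu}\operatorname{ess\,sup}\E_\nu^P[(\tau-\nu+1)^+\mid X_1,\ldots,X_{\nu-1}].
\]
We abbreviate $b=\log\gamma$ and $Pf=\int f\,dP$. If $Qe^f=1$, then $Q_f$ denotes the law $e^f\,dQ$.

\subsection{Wasserstein Uncertainty Sets and Their Scores}

A \emph{ball} is a set $\cP=\{P:\wass(P,\widehat P)\le r'\}$ of laws on $\cX$. Here $\wass$ is the Euclidean Wasserstein distance of order two, and $\widehat P$ is the empirical measure of finitely many points $\omega_i\in\cX$. Let $I(\cP)=\min_{P\in\cP}\KL(P\|Q)$. Fix $r,I_*>0$, and call a ball \emph{admissible} if $r'\ge r$ and $I(\cP)\ge I_*$.

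The positive constants $c,C$ depend only on $d,Q,r,I_*$ and may change from line to line. All statements concern $\gamma$ larger than such a constant.

\begin{lemma}\label{lem:score}
There are constants $\Lambda,L,F$ such that every admissible ball $\cP$ has a function $f$, called its \emph{score}, with
\[
Qe^f=1,\qquad Pf\ge I(\cP)\quad\text{for all }P\in\cP.
\]
On $[-2,2]^d$, we have $|f|\le F$, and $f+\Lambda|x|^2$ is convex and $L$-Lipschitz.
\end{lemma}

\begin{proof}
By \citet[Theorem 3.1]{xie} and the strong duality in its proof, the LFD is $Q_f$, where
\[
f(x)=\max_i\{u_i-\lambda|x-\omega_i|^2\},\qquad \lambda\ge0,\qquad I(\cP)=\bar u-\lambda r'^2 .
\]
Here the normalization is absorbed into the $u_i$, and $\bar u$ is their average. Integrating $f(x)\ge u_i-\lambda|x-\omega_i|^2$ against an optimal coupling gives, for every $P$,
\[
Pf\ge I(\cP)+\lambda\big(r'^2-\wass(P,\widehat P)^2\big).
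\]
This proves the bound for $P\in\cP$. Now let $P$ be the average over $i$ of $Q$ conditioned on $\{|x-\omega_i|\le r/2\}$. Then $\wass(P,\widehat P)\le r/2$ and $Pf\le\KL(P\|Q)\le C$, so $\lambda$ is bounded by a constant $\Lambda$. The other claims follow from the formula for $f$, which vanishes somewhere in $\cX$.
\end{proof}

\subsection{Minimax Robust QCD over Many Uncertainty Sets}

With all suprema over admissible balls, define
\[
\sD_M=\sup_{\cP_1,\ldots,\cP_M}\ \inf_{\tau\in\cC(\gamma)}\ \sup_{P\in\cup_m\cP_m}\WADD^P(\tau),\qquad
\sD_\infty=\inf_{\tau\in\cC(\gamma)}\ \sup_{\cP}\ \sup_{P\in\cP}\WADD^P(\tau).
\]
In $\sD_M$ the test sees the labeled samples, and in $\sD_\infty$ it does not. Clearly $\sD_M\le\sD_\infty$. The DR-CuSum test with threshold $b+\log M$ belongs to $\cC(\gamma)$ \citep[Lemma 5.1]{xie}, so Wald's identity gives
\begin{equation}\label{eq:dr}
\sD_M\le(b+\log M+F)/I_* .
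\end{equation}
Put
\[
\alpha_d=\begin{cases}\dfrac{d}{d+4},&d\le6,\\[3mm]\dfrac{d^2-d-4}{d^2+d+2},&d\ge7,\end{cases}
\qquad\qquad
\Psi=\begin{cases}b^{\alpha_d},&d\le6,\\ b^{\alpha_d}(\log b)^3,&d\ge7.\end{cases}
\]

\begin{theorem}[Minimax Delay without Labeled Data]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a test $\tau_{\rm U}\in\cC(\gamma)$, depending only on $Q,r,I_*,\gamma$, such that every admissible ball satisfies
\[
\sup_{P\in\cP}\WADD^P(\tau_{\rm U})\le \frac{b}{I(\cP)}+C\Psi .
\]
\item[(b)] There is $r_0=r_0(Q,I_*)>0$ such that, for $r\le r_0$ and all $M\ge1$,
\[
\sD_\infty\ge \frac b{I_*}+c\,b^{\alpha_d},\qquad
\sD_M\ge \frac b{I_*}+c\min\{\log M,\,b^{d/(d+4)}\}-C .
\]
\end{enumerate}
\end{theorem}

Together with \eqref{eq:dr}, this gives the following.

\begin{corollary}
Let $r\le r_0$. Then $cb^{\alpha_d}\le\sD_\infty-\sD_1\le C\Psi$. If $d\le6$, or if $\log M\le b^{d/(d+4)}$, then $\sD_M-b/I_*$ has order $\min\{\log M,b^{d/(d+4)}\}$, up to an additive constant.
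\end{corollary}

\section{Goodness-of-Fit Testing against Convex Functions}\label{sec:gof}

In this section, constants depend only on $d$. Let $\Omega=[-1,1]^d$, and let $\cU$ be the class of convex $1$-Lipschitz functions on $\R^d$ with $|u(0)|\le1$.

\subsection{The Entropy of Creases}

The first lemma covers $\Omega$ by ellipsoids on which $u$ is almost affine, and shows that few of them are thin. It is a version for functions of the economic cap covering \citep{barany}. The idea of counting regions by pairing them with polar regions is due to \citet{arya}. A direct proof is in Appendix A.

\begin{lemma}\label{lem:cover}
Let $u$ be convex and $1$-Lipschitz on $\R^d$, and let $0<\delta\le d$. There are points $x_i\in\Omega$ and centered ellipsoids $E_i$ such that the sets $x_i+E_i$ cover $\Omega$ and the following hold.
\begin{enumerate}
\item[(i)] We have $2E_i\subset B(0,\sqrt\delta)$, and $0\le u-l_i\le\delta$ on $x_i+2E_i$ for an affine function $l_i$ supporting $u$ at $x_i$.
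\item[(ii)] For each $s>0$, at most $Cs\,\delta^{-(d+1)/2}$ of the $E_i$ fail to contain $B(0,s)$. In particular, there are at most $C\delta^{-d/2}$ ellipsoids.
\end{enumerate}
\end{lemma}

For $h=2^{-j}$, $j\ge0$, and $z\in\Omega\cap h\mathbb Z^d$, let $B_{h,z}(x)=\prod_l(1-|x_l-z_l|/h)^+$. These functions form a partition of unity on $\Omega$. Let $\mathcal I_hu=\sum_zu(z)B_{h,z}$ be the multilinear interpolant. For $j\ge1$,
\[
\mathcal I_{2h}u-\mathcal I_hu=\sum_za^j_zB_{h,z},\qquad a^j_z=\mathcal I_{2h}u(z)-u(z).
\]
The number $\mathcal I_{2h}u(z)$ is the average of $u$ over the points obtained by moving $z$ by $\pm h$ in each coordinate where $z_l/h$ is odd. These points and $z$ form the \emph{stencil} of $z$. For $u\in\cU$,
\begin{equation}\label{eq:a}
0\le a^j_z\le\sqrt d\,h,\qquad\sum_za^j_z\le Ch^{2-d}.
\end{equation}
To see the last bound, average one coordinate at a time. This bounds $a^j_z$ by a sum of coordinate second differences at neighboring grid points. Along each of the $O(h^{1-d})$ grid lines, these differences telescope to at most $2h$. Summing \eqref{eq:a} over finer levels gives
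\begin{equation}\label{eq:rem}
\mathcal I_hu\ge u,\qquad\int_\Omega(\mathcal I_hu-u)\,dx\le Ch^2 .
\end{equation}

\begin{lemma}[Entropy of Second Differences]\label{lem:entropy}
For $j\ge1$ and $\delta\ge h^2$, the set $\{a^j(u):u\in\cU\}$ has a $\delta$-net in the maximum norm of log-cardinality at most $Cj\,h\,\delta^{-(d+1)/2}$.
\end{lemma}

\begin{proof}
If $\delta\ge\sqrt d\,h$, the zero vector suffices. Otherwise apply Lemma~\ref{lem:cover} at level $\delta/4$, and call $E_i$ thin if it does not contain $B(0,2\sqrt d\,h)$. For each thin ellipsoid, record the grid points in $x_i+E_i$ and the function $l_i$, rounded to accuracy $\delta/4$ on $\Omega$. Ellipsoids have finite VC dimension, so each record takes at most $h^{-C}$ values. There are at most $Ch\delta^{-(d+1)/2}$ records.

The records determine $u$ to within $\delta/2$ at every recorded point. They therefore determine $a_z^j$ to within $\delta$ if the whole stencil of $z$ is recorded. If it is not, some stencil point lies in a set $x_i+E_i$ with $E_i$ not thin. The whole stencil then lies in $x_i+2E_i$, so $a_z^j\le\delta/4$, and we approximate it by zero.
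\end{proof}

\subsection{The Test and Its Evidence}

Let $\Pi$ be a Poisson process on $\Omega$ with finite intensity $n(\Leb+\mu)$, where $n\ge1$ and $\mu\ge-\Leb$ is a signed measure. For a known $w\in\cU$, let
\[
\mathsf d_w(\mu)=\sup_{u\in\cU}\mu(u-w).
\]
Define
\[
d_*=\frac{d(d+3)}{d+1},\qquad\theta=\min\Big\{\frac12,\frac4{d_*}\Big\},\qquad
\rho(n)=\begin{cases}n^{-\theta},&d\le6,\\ n^{-\theta}(1+\log n)^{3/2},&d\ge7.\end{cases}
\]
Note that $d_*<8$ for $d\le6$, that $d_*>8$ for $d\ge7$, and that
\begin{equation}\label{eq:alpha}
\alpha_d=\frac{1-\theta}{1-\theta+2/d}.
\end{equation}

\begin{theorem}\label{thm:gof}
There is a test that rejects with probability at most $1/10$ if $\mu=0$, and with probability at least $9/10$ if $\mathsf d_w(\mu)\ge C\rho(n)$.
\end{theorem}

\begin{proof}
Let $h_*=2^{-j_*}$ be the smallest dyadic scale with $nh_*^{d_*/2}\ge1$. Then $h_*^2\le4n^{-4/d_*}$, and $nh^{d/2}\ge1$ for $h\ge h_*$. At level $j$, put
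\[
m^j_z=\mu B_{h,z},\qquad Y_z=\Pi B_{h,z}-n\,\Leb B_{h,z}.
\]
We reject if any of the following tests rejects. The constant $A$ is large and is fixed after Step 3.

\medskip\noindent\textsl{Step 1: Quadratic tests.} For $0\le j\le j_*$, reject if
\[
T_j:=\sum_z\big(Y_z^2-\Pi B_{h,z}^2\big)\ge A(j+1)nh^{d/2}.
\]
The mean of $T_j$ is $S=n^2\|m^j\|_2^2$. Its $z$th summand has variance $2\kappa_z^2+4(nm^j_z)^2\kappa_z$, where $\kappa_z=\E\,\Pi B_{h,z}^2\le nh^d+n|m^j_z|$. Each summand is independent of all but $3^d$ summands. Hence
\[
\operatorname{Var}T_j\le C\big(n^2h^d+S+nh^dS+S^{3/2}\big).
\]
By Chebyshev's inequality, these tests have total level at most $CA^{-2}$. The $j$th test has power at least $1-CA^{-1/2}$ unless
\begin{equation}\label{eq:t1}
\|m^j\|_2^2\le2A(j+1)h^{d/2}/n .
\end{equation}

\noindent\textsl{Step 2: The known function.} Reject if $\Pi w-n\,\Leb\,w\le-A\sqrt n$. The level is at most $CA^{-2}$. If \eqref{eq:t1} holds for $j=0$, then $|\mu(\Omega)|\le C\sqrt A$, so $\operatorname{Var}\Pi w\le Cn\sqrt A$. In that case the power is at least $1-C/A$ unless
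\begin{equation}\label{eq:t2}
-\mu w\le2A/\sqrt n .
\end{equation}

\noindent\textsl{Step 3: Scans for missing mass along creases.} Fix $1\le j\le j_*$, write $a=a^j(u)$, and set $t=h^{(d+2)/(d+1)}$. For $\delta\in\{t,2t,4t,\ldots\}$, let $\tilde a^\delta$ approximate $a$ in the net of Lemma~\ref{lem:entropy}, and let $a^{(\delta)}=(\tilde a^\delta-3\delta)^+$. Then $(a-4\delta)^+\le a^{(\delta)}\le(a-2\delta)^+$ coordinatewise. It follows that
\begin{equation}\label{eq:split}
a=(a-a^{(t)})+\sum_{\delta\le\sqrt d\,h}\big(a^{(\delta)}-a^{(2\delta)}\big),
\end{equation}
where the sum has at most $Cj$ terms, and
\[
0\le a-a^{(t)}\le\min\{a,4t\},\qquad 0\le a^{(\delta)}-a^{(2\delta)}\le\min\{a,8\delta\}.
\]
Let $\Phi_{j,\delta}$ be the set of functions $\psi=\sum_z(a^{(\delta)}_z-a^{(2\delta)}_z)B_{h,z}$ obtained as $u$ ranges over $\cU$. With $e_\delta=h\delta^{-(d+1)/2}\ge c$, we have
\[
\log|\Phi_{j,\delta}|\le Cje_\delta,\qquad\psi\ge0,\qquad\|\psi\|_\infty\|\psi\|_1\le C\delta h^2 .
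\]
Reject if some $\psi$ in some $\Phi_{j,\delta}$ satisfies
\[
\Pi\psi-n\,\Leb\,\psi\le-x_j,\qquad x_j^2=Ajn\,t\,h^{2-d/2}=Ajn\,h^{4-d_*/2}.
\]
Since $e_t=h^{-d/2}$ and $\delta e_\delta$ is non-increasing in $\delta$, we have $x_j^2\ge Aje_\delta\cdot n\delta h^2$.

When $\mu=0$, the Poisson Laplace functional and $\psi\ge0$ bound each rejection probability by $\exp\{-x_j^2/(2n\|\psi\|_2^2)\}\le\exp(-cAje_\delta)$. The sum over $\psi,\delta,j$ tends to zero as $A\to\infty$, uniformly in $n$. If instead $n\mu\psi<-2x_j$, then
\[
\operatorname{Var}\Pi\psi\le n\|\psi\|_\infty(\Leb+\mu)\psi\le Cn\delta h^2\le Cx_j^2/A .
\]
So the power is at least $1-C/A$ unless
\begin{equation}\label{eq:t3}
-\mu\psi\le2x_j/n\qquad\text{for all }\delta\text{ and all }\psi\in\Phi_{j,\delta}.
\end{equation}

\noindent\textsl{Step 4: Conclusion.} Fix $A$ so that the total level is at most $1/10$ and each power bound is at least $9/10$. It remains to bound $\mathsf d_w(\mu)$ when \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} hold at all levels. By \eqref{eq:a}, $\|a-a^{(t)}\|_2^2\le Cth^{2-d}$. Applying Cauchy--Schwarz to the first term of \eqref{eq:split} and \eqref{eq:t3} to the others gives
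\[
-\langle a^j,m^j\rangle\le Cj^{3/2}n^{-1/2}h^{2-d_*/4}.
\]
Since $\mu\ge-\Leb$, \eqref{eq:rem} gives $\mu(u-\mathcal I_{h_*}u)\le Ch_*^2$. Also $\mu\mathcal I_1u\le C\|m^0\|_2$. Therefore
\[
\mu(u-w)\le Cn^{-1/2}\Big(1+\sum_{j=1}^{j_*}j^{3/2}2^{j(d_*/4-2)}\Big)+Ch_*^2\le C\rho(n).\qedhere
\]
\end{proof}

Repeating the test on subsamples turns it into evidence that can be added to a log-likelihood ratio.

\begin{corollary}\label{cor:evidence}
There is a randomized statistic $G$ with $0\le G\le n+\Pi(\Omega)$, such that $\E e^G\le5$ when $\mu=0$, and such that for every $\mu$,
\[
n\,\mathsf d_w(\mu)\le Cn\rho(n)\sqrt\Gamma+C\Gamma,\qquad\Gamma=1+\E G .
\]
\end{corollary}

\begin{proof}
For each integer $1\le m\le n$, split $\Pi$ at random into $m$ independent processes with parameter $n/m$, and apply Theorem~\ref{thm:gof} to each. Let $G_m$ be the number of rejections minus $m/2$. Let $G_0=\Pi(\Omega)-(e-1)2^dn$, and set $G=\max\{0,G_0,G_1,\ldots\}$. When $\mu=0$, we have $\E e^{G_m}\le(3/4)^m$ for all $m\ge0$, so $\E e^G\le5$.

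For general $\mu$, take $m=\lceil3\Gamma\rceil$. If $m\le n$, then $\E G_m\le\E G<0.4m$, so the test has power below $9/10$. Hence $\mathsf d_w(\mu)\le C\rho(n/m)\le C\rho(n)\sqrt m$. If $m>n$, then
\[
n\,\mathsf d_w(\mu)\le Cn|\mu|(\Omega)\le Cn\big(\mu(\Omega)+2^{d+1}\big)\le C(\E G+n)\le C\Gamma.\qedhere
\]
\end{proof}

\section{Robust QCD without Labeled Data: Upper Bound}\label{sec:upper}

We replace the unknown score $f$ by a nearby element $g$ of a net. This can reduce the drift, but only if $P$ differs from $Q_g$. Corollary~\ref{cor:evidence} converts that difference into a head start that pays for the lost drift.

\subsection{Construction of the Stopping Time}

Let $\delta=\Psi^{-2/d}$ and $k=\lfloor b/(2F)\rfloor$. Uniformly bounded and uniformly Lipschitz convex functions on a cube have sup-norm entropy $O(\delta^{-d/2})$ \citep{bronshtein}. So there is a set $\mathcal N$ of scores, with $\log|\mathcal N|\le C\Psi$, such that every score is within $\delta$ of some $g\in\mathcal N$ on $[-2,2]^d$.

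Fix $g\in\mathcal N$. Apply Lemma~\ref{lem:cover} to a convex $1$-Lipschitz extension of $(g+\Lambda|x|^2)/L$ from $[-2,2]^d$. Partition $\cX$ into at most $C\Psi$ Borel sets $A_i\subset x_i+E_i$. Let $\mathsf T_i$ be an affine map from $x_i+E_i$ onto the unit ball. Since $|E_i|\le C/\Psi$, we can choose $n=C_1b/\Psi\ge1$, with $C_1$ constant, so that
\[
\pi_i:=n\,\Leb-\tfrac k2\,\mathsf T_{i\#}(Q_g|_{A_i})
\]
is a non-negative measure on $\Omega$ for every $i$.

Draw $\tilde k\sim\text{Poisson}(k/2)$. Let $\Pi_i$ consist of the images under $\mathsf T_i$ of those $X_1,\ldots,X_{\tilde k}$ that fall in $A_i$, together with an independent simulated Poisson process of intensity $\pi_i$. If the observations are i.i.d.\ with law $P$, then the $\Pi_i$ are independent Poisson processes with intensities $n(\Leb+\mu_i)$, where
\[
n\mu_i=\tfrac k2\,\mathsf T_{i\#}\big((P-Q_g)|_{A_i}\big).
\]

Let $f$ be any score within $\delta$ of $g$. The function $(f+\Lambda|x|^2-Ll_i)\circ\mathsf T_i^{-1}$ is convex and bounded by $(L+1)\delta$ on $B(0,2)$. It is therefore $2(L+1)\delta$-Lipschitz on $B(0,1)$, where it equals $2(L+1)\delta\,u_{f,i}$ for some $u_{f,i}\in\cU$. Let $G^{(i)}$ be the statistic of Corollary~\ref{cor:evidence} for $\Pi_i$, with the known function $w_i=u_{g,i}$. Define
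\[
H=\mathbf 1\{\tilde k\le k\}\min\Big\{\sum_iG^{(i)},\frac b2\Big\},\qquad
H_g=\log\E\big[e^H\mid X_1,\ldots,X_k\big].
\]
The last expectation removes the auxiliary randomness, so $H_g\in[0,b/2]$ is a function of $X_1,\ldots,X_k$. By independence, $\E^{Q_g}e^{H_g}\le5^{C\Psi}$. Hence the threshold
\[
b'=b+\log\sum_{g\in\mathcal N}\E^{Q_g}e^{H_g}
\]
satisfies $b\le b'\le b+C\Psi$. Put
\[
N_g=\inf\Big\{m\ge k:H_g+\sum_{l\le m}g(X_l)\ge b'\Big\},\qquad N=\min_{g\in\mathcal N}N_g .
\]
Finally, let $N^{(\nu)}$ be $N$ applied to $X_\nu,X_{\nu+1},\ldots$, and set $\tau_{\rm U}=\min_\nu\{N^{(\nu)}+\nu-1\}$.

\subsection{False Alarms and Detection Delay}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Under $Q$, the process $\exp\{H_g+\sum_{l\le m}g(X_l)\}$, $m\ge k$, is a martingale with mean $\E^{Q_g}e^{H_g}$. Ville's inequality and a union bound give $\PP_\infty(N<\infty)\le1/\gamma$. Theorem 2 of \citet{lorden} states that this implies $\E_\infty\tau_{\rm U}\ge\gamma$, and that $\WADD^P(\tau_{\rm U})\le\E^PN$ for every $P$.

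Now let $P\in\cP$, let $f$ be the score of $\cP$, and choose $g\in\mathcal N$ within $\delta$ of $f$. The lost drift is $x=(P(f-g))^+\le\delta\le I_*/2$. Jensen's inequality gives $Q_g(f-g)\le0$, so
\[
\tfrac k2P(f-g)\le\tfrac k2(P-Q_g)(f-g)\le C\delta\sum_in\,\mathsf d_{w_i}(\mu_i).
\]
By \eqref{eq:alpha} and the choice of $\Psi$, we have $\delta n\rho(n)\le C$. Put $\Gamma=\sum_i(1+\E^PG^{(i)})$. Corollary~\ref{cor:evidence} and Cauchy--Schwarz yield
\begin{equation}\label{eq:lost}
bx\le C\sqrt{\Psi\Gamma}+C\delta\Gamma .
\end{equation}

The sum $\sum_iG^{(i)}$ is at most $Cb$ plus a Poisson variable of mean at most $Cb$. Outside an event of probability $e^{-cb}$, we therefore have $\tilde k\le k$ and $\sum_iG^{(i)}\le Cb$, and hence $\sum_iG^{(i)}\le CH$. The exceptional event contributes $O(1)$ to the expectation, by Cauchy--Schwarz. Since $\E^PH\le\E^PH_g$, we get $\Gamma\le C(\Psi+\E^PH_g)$. As $\delta\to0$, \eqref{eq:lost} and Young's inequality give
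\begin{equation}\label{eq:pay}
bx/I_*\le\E^PH_g+C\Psi .
\end{equation}

At time $k$, the statistic defining $N_g$ is at most $b\le b'$. Its overshoot is thus at most $F$, and Wald's identity gives $(I(\cP)-x)\,\E^PN_g\le b'+F-\E^PH_g$. Using \eqref{eq:pay},
\[
\E^PN_g-\frac b{I(\cP)}\le\frac{b'-b+F-\E^PH_g+bx/I(\cP)}{I(\cP)-x}\le C\Psi.\qedhere
\]
\end{proof}

\section{Robust QCD without Labeled Data: Lower Bounds}\label{sec:lower}

We start from a law $P_0$ whose relative entropy is slightly below $I_*$. We perturb it at random so that it enters an admissible ball, while the mixture remains hard to tell from $P_0$. The mixture is controlled by the second-moment method, as in \citet{ingster}.

\subsection{Reduction to a Second Moment}

\begin{lemma}\label{lem:com}
Let $P_0=Q_{f_0}$, where $f_0$ is bounded and $Qe^{f_0/2}\le\varrho<1$. Consider a prior on a family of laws $P$ with $dP/dQ$ uniformly bounded away from $0$ and $\infty$. Suppose that $f_0(X)$ has the same distribution under each $P$ as under $P_0$. Let $T=\lceil b/(2|\log\varrho|)\rceil$, and let $\bar P_T$ be the prior mixture of $P^{\otimes T}$. Then every $\tau\in\cC(\gamma)$ satisfies
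\[
\KL(P_0\|Q)\,\sup_P\WADD^P(\tau)\ge b-\KL(\bar P_T\|P_0^{\otimes T})-4-2\log\frac2{1-\varrho}.
\]
\end{lemma}

The proof is in Appendix B. Let $V=[5/8,7/8]^d$.

\begin{lemma}\label{lem:reduce}
There are positive constants $r_0,\sigma_0,K$, depending on $Q$ and $I_*$, and a number $\bar b\in[cb,Cb]$, with the following property. Let $r\le r_0$, $0<\sigma\le\sigma_0$ and $\varepsilon\ge K\sigma^4$. Let $(\varphi,\chi)$ be a random pair of functions supported in $V$, with $\varphi\in C^2(\R^d)$, such that always
\[
\|D^l\varphi\|_\infty\le\sigma^{2-l}\ \ (l=0,1,2),\qquad|\chi|\le1,\qquad\int\chi=0,\qquad\int|\varphi|\chi\ge\varepsilon .
\]
If $\chi'$ is an independent copy of $\chi$, then
\[
\sD_\infty\ge\frac b{I_*}+cb\varepsilon-C\log\E\exp\Big(\bar b\int\chi\chi'\Big)-C .
\]
If the pair takes at most $M$ values, the same bound holds for $\sD_M$.
\end{lemma}

\begin{proof}
Let $x_0=(1/4,\ldots,1/4)$ and $B_0=B(x_0,1/4)$. For $\beta>0$, let
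\[
f_0(x)=\beta\big(\tfrac1{16}-|x-x_0|^2\big)^+-\text{const},\qquad Qe^{f_0}=1,\qquad P_0=Q_{f_0}.
\]
The quantity $I_\beta=\KL(P_0\|Q)$ increases continuously from $0$ to $\infty$. Let $[\beta_1,\beta_2]$ be the interval on which $I_*/2\le I_\beta\le I_*$. There are positive constants $p,\varrho,r_0$ such that, throughout this interval, $P_0$ has density at least $2p$, $Qe^{f_0/2}\le\varrho<1$, and $\int_{B_0}|x-x_0|^2dP_0\ge r_0^2$.

Choose $\beta$ with $I_\beta=I_*-p\beta_1\varepsilon/2$. This is possible for small $\sigma_0$, because $\varepsilon\le\sigma^2$. Define
\[
dP_\chi=dP_0+p\chi\,dx,\qquad f=f_0+\beta_1|\varphi|-\log P_0e^{\beta_1|\varphi|}.
\]
Since $f_0$ is constant on $V$, the variable $f_0(X)$ has the same law under $P_\chi$ and $P_0$. By Hoeffding's lemma, for large $K$,
\[
P_\chi f\ge I_\beta+p\beta_1\varepsilon-\beta_1^2\sigma^4/8>I_* .
\]

We now place $P_\chi$ in an admissible ball. Put $\mathsf Sx=x_0$ on $B_0$, and put $\mathsf Sx=x+\frac{\beta_1}{2\beta}\operatorname{sgn}(\varphi(x))\nabla\varphi(x)$ elsewhere. For small $\sigma_0$, this maps $\cX$ into itself. For all $x,y\in\cX$,
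\[
f(y)+\beta|y-\mathsf Sx|^2\ge f(x)+\beta|x-\mathsf Sx|^2 .
\]
For $x\in B_0$ this is immediate. Otherwise it follows from Taylor's formula for $\operatorname{sgn}(\varphi(x))\varphi$, which minorizes $|\varphi|$.

Let $U(\omega)=\min_{y\in\cX}\{f(y)+\beta|y-\omega|^2\}$ and $r_1^2=P_\chi|x-\mathsf Sx|^2\ge r_0^2$. Then $(\mathsf S_\#P_\chi)U-\beta r_1^2=P_\chi f>I_*$. The function $U$ is continuous, and empirical measures are dense. So there are $\eta>0$ and an empirical measure $\widehat P$ with
\[
\wass(\widehat P,\mathsf S_\#P_\chi)\le\eta,\qquad\widehat PU-\beta(r_1+\eta)^2>I_* .
\]
The ball of radius $r_1+\eta$ around $\widehat P$ contains $P_\chi$. Each of its members satisfies $\KL(P\|Q)\ge Pf\ge\widehat PU-\beta(r_1+\eta)^2$, so it is admissible.

To bound the mixture, write $P_\chi=p(1+\chi)\,dx+(P_0-p\,dx)$ and reveal which component produced each observation. This can only increase relative entropy. Bounding $\KL$ by the logarithm of the second moment of the likelihood ratio gives
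\[
\KL(\bar P_T\|P_0^{\otimes T})\le\log\E\Big(1+p\int\chi\chi'\Big)^T\le\log\E\exp\Big(pT\int\chi\chi'\Big).
\]
Take $\bar b=pT$, apply Lemma~\ref{lem:com}, and divide by $I_\beta$.
\end{proof}

Both priors below have the same form. Place a number of order $\sigma^{-d}$ of disjoint cubes $z+\sigma[-2,2]^d$ in $V$. In the local coordinate $y=(x-z)/\sigma$, set $\varphi=\sigma^2\varphi_z(y)$ and $\chi=\chi_z(y)$, where the pairs $(\varphi_z,\chi_z)$ are i.i.d. Fix a smooth cutoff $\vartheta$ that is supported in $(-2,2)^d$ and equals one on $\Omega$. The small constant $c$ in each definition of $\varphi_z$ makes its derivatives of order up to two at most one.

\subsection{Smooth Perturbations}

\begin{proof}[Proof of the bound on $\sD_M$ in Theorem~\ref{thm:main}(b)]
With a uniform random sign $\varsigma$, take
\[
\varphi_z=c\,\vartheta(y)(1+\varsigma y_d),\qquad\chi_z=K'\sigma^2\varsigma\,y_d\mathbf 1_\Omega(y).
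\]
For a large constant $K'$ and small $\sigma$, the conditions of Lemma~\ref{lem:reduce} hold with $\varepsilon=K\sigma^4$. Using $\cosh t\le e^{t^2/2}$ in each cube gives $\E\exp(\bar b\int\chi\chi')\le\exp(Cb^2\sigma^{d+8})$.

Draw $M$ independent pairs $(\varphi,\chi)$, and use the uniform prior on them. Averaged over the draw, its exponential moment is at most
\[
\exp(Cb^2\sigma^{d+8})+M^{-1}\exp(Cb\sigma^4),
\]
so some draw satisfies this bound. Choose $b\sigma^4=\kappa\min\{\log2M,b^{d/(d+4)}\}$ with $\kappa$ small. Then $b\sigma^{d+4}\le\kappa$, and the logarithm of the display is at most $C\kappa b\sigma^4+\log3$. Lemma~\ref{lem:reduce} gives the claim.
\end{proof}

Since $\sD_\infty\ge\sD_M$, this also proves the bound on $\sD_\infty$ for $d\le6$.

\subsection{Creased Perturbations}

For $d\ge7$, we let $|\varphi|$ have a crease along a random hypersurface and move mass away from the crease. The surface is randomized at all scales, so that two independent copies are rarely tangent. This is in the spirit of the unpredictable paths used by \citet{maze}.

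\begin{proof}[Proof of the bound on $\sD_\infty$ for $d\ge7$]
\textsl{Step 1: The surface.} Write $y=(y',y_d)$. For a large integer $J$, let $\ell_j=2^{j-J}$ for $0\le j\le J$, and let $v=\ell_0^2$. Let $\cD_j$ be the family of dyadic subcubes of $[0,1]^{d-1}$ with side $\ell_j$. Put
\[
s_j=\frac{(j+1)^{-6}}{6d},\qquad\kappa_j=\frac{(j+1)^{-2}}{8d}.
\]
For $R\in\cD_j$, let $\xi_R$ be a random affine function of $y'$. Its value at the center of $R$ is uniform on $[-s_j\ell_j^2,s_j\ell_j^2]$, and its gradient is uniform on $[-s_j\ell_j,s_j\ell_j]^{d-1}$. Let $\xi_*$ be an affine function whose $d$ coefficients are uniform on $[-s_0,s_0]$. Attach a uniform sign $\varsigma_R$ to each $R\in\cD_0$. All these variables are independent.

For $R\in\cD_j$, let $\eta_R$ be a smooth function supported in $R$ that equals one outside the boundary layer of width $\kappa_j\ell_j$, with $\|D^l\eta_R\|_\infty\le C(\kappa_j\ell_j)^{-l}$ for $l\le2$. Let $\mathcal G$ be the set of points of $[0,1]^{d-1}$ that lie in no boundary layer. Its measure is at least $1-2d\sum_j\kappa_j\ge1/2$.

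Let $\psi$ be the derivative of order $2d+1$ of a non-zero even smooth function supported in $[-1,1]$. Scale it so that $\zeta=\psi''$ satisfies $|\zeta|\le1$, and fix $t_0$ with $\psi(t_0)>0$. Define
\[
S=\xi_*+\sum_{j=0}^J\sum_{R\in\cD_j}\eta_R\xi_R+t_0v\sum_{R\in\cD_0}\varsigma_R\eta_R,\qquad
A_R=\xi_*+\sum_{R'\supseteq R}\xi_{R'}\quad(R\in\cD_0).
\]
Since $\sum_js_j/\kappa_j^2\le C$ and $v=\ell_0^2$, the $C^2$ norm of $S$ on $[-2,2]^{d-1}$ is bounded independently of $J$. On $R\cap\mathcal G$, we have $S=A_R+\varsigma_Rt_0v$ and $|A_R|\le1/2$. Take
\[
\varphi_z=c\,\vartheta(y)\big(y_d-S(y')\big),\qquad
\chi_z=\sum_{R\in\cD_0}\varsigma_R\mathbf 1_{R\cap\mathcal G}(y')\,\zeta\Big(\frac{y_d-A_R(y')}v\Big).
\]
Then $\chi_z$ is supported in $\Omega$, $|\chi_z|\le1$, and $\int\chi_z=0$. As $\psi$ is odd, $\int\varsigma|t-\varsigma t_0|\zeta(t)\,dt=2\psi(t_0)$ for both signs. Integrating first in $y_d$ gives $\int|\varphi_z|\chi_z\ge cv^2$. So we may take $\varepsilon=c\sigma^2v^2$.

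\medskip\noindent\textsl{Step 2: The overlap on one patch.} Put $n=\bar b\sigma^d$ and $\lambda=nv^{(d+1)/2}$. We claim that, if $\lambda$ is below a small constant, then
\begin{equation}\label{eq:moment}
\E\exp\Big(n\int\chi_z\chi_z'\Big)\le1+C\lambda^2v .
\end{equation}
Let $Z(t)=\int\zeta(s)\zeta(s+t)\,ds$. Then
\[
\int\chi_z\chi'_z=\sum_{R\in\cD_0}\varsigma_R\varsigma'_R\,O_R(A_R-A'_R),\qquad
O_R(A)=v\int_{R\cap\mathcal G}Z\big(A(y')/v\big)\,dy' .
\]
Give the space of affine functions the Lebesgue measure in the coordinates (value at a point, gradient). This measure does not depend on the point chosen. Clearly $|O_R|\le Cv^{(d+1)/2}$. Rescale $A$ by $v$ and apply Plancherel's theorem, first in the constant term and then in the gradient. This gives
\[
\int O_R(A)^2\,dA=Cv^{d+2}\,|R\cap\mathcal G|\int_\R|\widehat\zeta(s)|^4|s|^{1-d}\,ds\le Cv^{d+1}\ell_0^{d+1}.
\]
The integral over $s$ converges because $\widehat\zeta$ vanishes to order at least $d$ at zero. Therefore
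\[
F_R:=\exp(n^2O_R^2/2)-1\qquad\text{satisfies}\qquad\|F_R\|_1\le C\lambda^2\ell_0^{d+1}.
\]
Averaging over the signs bounds the left side of \eqref{eq:moment} by $\E\prod_{R\in\cD_0}\{1+F_R(A_R-A'_R)\}$.

\medskip\noindent\textsl{Step 3: Recursion over scales.} Working upward from $\cD_0$, define
\[
\bar F_R(A)=\E F_R(A+\xi_R-\xi'_R),\qquad 1+F_R=\prod_{R'\text{ child of }R}(1+\bar F_{R'}).
\]
By independence, the expected product in Step 2 equals $1+\E\bar F_{R_*}(\xi_*-\xi_*')$, where $R_*=[0,1]^{d-1}$. For $R\in\cD_j$, the density of $\xi_R$ is at most $(2s_j)^{-d}\ell_j^{-(d+1)}$. Hence
\[
\|\bar F_R\|_1=\|F_R\|_1,\qquad\|\bar F_R\|_\infty\le C(j+1)^{6d}\ell_j^{-(d+1)}\|F_R\|_1 .
\]
Let $m_j=\ell_0^{-(d+1)}2^{-j(d-1)}\max_{R\in\cD_j}\|F_R\|_1$. Each cube has $2^{d-1}$ children, and $\prod(1+x_i)-1\le(\sum x_i)\exp(\sum x_i)$ for $x_i\ge0$. Thus
\[
m_{j+1}\le m_j\exp\big\{C(j+1)^{6d}4^{-j}m_j\big\}.
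\]
The series $\sum_j(j+1)^{6d}4^{-j}$ converges, and $m_0\le C\lambda^2$ is small. By induction, $m_j\le2m_0$ for all $j$. So $\|\bar F_{R_*}\|_1\le C\lambda^2\ell_0^2=C\lambda^2v$. Since $\xi_*$ has a bounded density, \eqref{eq:moment} follows.

\medskip\noindent\textsl{Step 4: Choice of parameters.} Take $\sigma=v^{(d-1)/4}$. Then $\varepsilon/\sigma^4=cv^{(5-d)/2}\to\infty$ as $J\to\infty$, so Lemma~\ref{lem:reduce} applies. Also $b\varepsilon\ge c\lambda\sigma^{-d}v$. By \eqref{eq:moment} and independence across cubes,
\[
\sD_\infty\ge b/I_*+(c\lambda-C\lambda^2)\,\sigma^{-d}v-C,
\]
where
\[
\lambda=\bar b\,v^{(d^2+d+2)/4},\qquad\sigma^{-d}v=v^{-(d^2-d-4)/4}.
\]
Choose the smallest $J$ for which $\lambda$ is below a sufficiently small constant. Then $\lambda$ is also bounded below, and $\sigma^{-d}v$ has order $b^{\alpha_d}$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Wasserstein balls of order two on a cube, labeled post-change data do not affect the first-order minimax delay. In the worst case they save $(\log\gamma)^{\alpha_d+o(1)}$ observations. Up to dimension six, $\alpha_d$ is the exponent familiar from twice-differentiable densities. From dimension seven on it is larger, because a least favorable score can have creases that improve its drift and are hard to locate.

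Several points remain open. For $d\ge7$, our bounds differ by the factor $(\log\log\gamma)^3$, and we have not determined $\sD_M$ for finite $M$ with $\log M\gg(\log\gamma)^{d/(d+4)}$. The lower bounds require $r\le r_0$ and allow labeled samples of any size. We have not treated unbounded observation spaces or other Wasserstein orders. Finally, $\tau_{\rm U}$ searches over large nets, and we do not know whether a test with the low online cost of the DR-CuSum test can attain the same delay.

\appendix

\section*{Appendix A: Proof of Lemma~\ref{lem:cover}}
\refstepcounter{section}

\noindent\textsl{Local norms.} Let $\tilde u=u+|x|^2/2$, with Legendre transform $\tilde u^*$. Define
\[
\Delta(x,y)=\tilde u(x)+\tilde u^*(y)-x\cdot y\ge0,\qquad D(x)=\{y:\Delta(x,y)\le\delta\}.
\]
For $y_0\in\partial\tilde u(x)$, the convex set $D(x)$ contains $B(y_0,\sqrt{2\delta})$, by strong convexity. For $x\in\Omega$, it lies in a fixed ball. Let $K(x)$ be the unit ball of the norm
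\[
\|z\|_x=\delta^{-1}\max_{y,y'\in D(x)}z\cdot(y-y').
\]
Then $B(0,c\delta)\subset K(x)\subset B(0,\sqrt\delta)$ for $x\in\Omega$.

Suppose that $\|z\|_x\le1/2$. By convexity, $\{\Delta(x,\cdot)\le t\delta\}\subset y_0+t(D(x)-y_0)$ for $t\ge1$. So $|z\cdot(y-y_0)|\le\frac12\max\{\delta,\Delta(x,y)\}$ for all $y$. Consequently,
\begin{equation}\label{eq:flat}
\epsilon:=\tilde u(x+z)-\tilde u(x)-y_0\cdot z=\sup_y\{z\cdot(y-y_0)-\Delta(x,y)\}\in[0,\delta/2].
\end{equation}
The identity $\Delta(x+z,y)=\Delta(x,y)-z\cdot(y-y_0)+\epsilon$ now shows that
\begin{equation}\label{eq:nest}
D(x)\subset\{\Delta(x+z,\cdot)\le2\delta\},\qquad D(x+z)\subset\{\Delta(x,\cdot)\le2\delta\}.
\end{equation}
Thus the norms $\|\cdot\|_x$ and $\|\cdot\|_{x+z}$ differ by a factor of at most two.

\medskip\noindent\textsl{The covering.} Let $\kappa=1/(20\sqrt d)$. Choose a maximal family of points $x_i\in\Omega$ whose \emph{cores} $x_i+\kappa K_i$ are disjoint, where $K_i=K(x_i)$. For $x\in\Omega$, the set $x+\kappa K(x)$ meets some core. Comparing norms through a common point gives $\|x-x_i\|_{x_i}\le5\kappa$. By John's theorem, there is a centered ellipsoid $E_i$ with $5\kappa K_i\subset E_i\subset K_i/4$. These ellipsoids give a covering, and \eqref{eq:flat} gives (i), since $y_0-x\in\partial u(x)$.

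\medskip\noindent\textsl{The dual regions have bounded overlap.} By John's theorem again, there are points $y_i$ and centered ellipsoids $E'_i$ with $y_i+E'_i\subset D(x_i)\subset y_i+dE'_i$. Then $K_i\supset\frac\delta{2d}(E_i')^\circ$, where $\circ$ denotes the polar set. Hence
\begin{equation}\label{eq:mahler}
|K_i|\,|E'_i|\ge c\delta^d .
\end{equation}
Let $y\in y_i+E'_i/2$, and put $W(y)=\{x:\Delta(x,y)\le2\delta\}$. By \eqref{eq:nest}, $W(y)$ contains the $i$th core. Conversely, for $x\in W(y)$ and $e\in E'_i/2$,
\[
(x-x_i)\cdot e=\Delta(x,y)+\Delta(x_i,y+e)-\Delta(x_i,y)-\Delta(x,y+e)\le3\delta .
\]
So $W(y)\subset x_i+12dK_i$, and the $i$th core fills a fixed fraction of $W(y)$. The cores are disjoint, so each $y$ belongs to at most $C$ of the sets $y_i+E'_i/2$. These sets lie in a fixed ball, and therefore $\sum_i|E'_i|\le C$.

\medskip\noindent\textsl{Counting thin ellipsoids.} It suffices to treat $s\le\sqrt\delta$, since no $E_i$ contains $B(0,\sqrt\delta)$. If $E_i\not\supset B(0,s)$, then some coordinate vector $e$ satisfies $\|e\|_x\ge c/s$ throughout the $i$th core. By the definition of $D(x)$,
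\[
\tilde u(x+te)+\tilde u(x-te)-2\tilde u(x)\ge\delta(t\|e\|_x-2).
\]
For a suitable $t=Cs$, the right side is at least $\delta$ on that core. The left side is non-negative everywhere. Its integral over a fixed cube is at most $Ct^2$, as one sees by integrating along lines parallel to $e$. So the cores in question have total volume at most $Cs^2/\delta$. If there are $m$ of them, then \eqref{eq:mahler} and Cauchy--Schwarz give
\[
c\,m\,\delta^{d/2}\le\sum\sqrt{|K_i|\,|E'_i|}\le Cs/\sqrt\delta,
\]
where the sum runs over these $m$ indices. This proves (ii).\qed

\section*{Appendix B: Proof of Lemma~\ref{lem:com}}
\refstepcounter{section}

Let $D=\sup_P\WADD^P(\tau)$, which we may assume finite. Given no alarm so far, an alarm occurs within $\lceil2D\rceil$ further steps with probability at least $1/2$ under a fixed $P$. Since $dP/dQ$ is bounded, this probability is also bounded below under $Q$. So $\gamma':=\E_\infty\tau$ is finite.

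Let $\bar\PP_\nu$ be the prior mixture of the laws with change-point $\nu$. We weight the change-points by survival probabilities, as is classical for Lorden's criterion \citep[cf.][]{moustakides}. Define a probability measure on the pair (change-point, path) by
\[
\PP(\{\nu\}\times A)=\bar\PP_\nu(A\cap\{\tau\ge\nu\})/\gamma' .
\]
Under $\PP$, the sequence $Y_i=X_{\nu+i-1}$ has the mixture law and is independent of $(\nu,X_1,\ldots,X_{\nu-1})$. Given the latter, $N=\tau-\nu+1$ is a stopping time for $Y$, and $\E N\le D$. Evaluating likelihood ratios at $(Y_1,\ldots,Y_m)$, put
\[
U_m=\sum_{i\le m}f_0(Y_i),\qquad Z_m=\frac{d\bar P_m}{dP_0^{\otimes m}},\qquad L_m=e^{U_m}Z_m=\frac{d\bar P_m}{dQ^{\otimes m}} .
\]

Let $S_m=\sum_{i\le m}f_0(X_i)$, and define weights $\pi_j=e^{-S_{j-1}}/\sum_{i=1}^\tau e^{-S_{i-1}}$ for $1\le j\le\tau$. A change of measure gives
\begin{equation}\label{eq:one}
\E[\gamma'\pi_\nu/L_N]=\sum_{j\ge1}\E_\infty[\pi_j\mathbf 1\{\tau\ge j\}]=1 .
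\end{equation}
Moreover,
\[
\pi_\nu^{-1/2}\le\sum_{j\ge0}\mathbf 1\{\nu>j\}e^{(S_{\nu-1}-S_{\nu-1-j})/2}+\sum_{j\ge1}e^{-U_j/2}.
\]
The $j$th term of the second sum has mean at most $\varrho^j$, because $P_0e^{-f_0/2}=Qe^{f_0/2}$. For the first sum, enlarge the event $\{\tau\ge\nu\}$ to $\{\tau\ge\nu-j\}$. This event is independent of the $j$ observations involved, so the mean is at most $\varrho^j\sum_{\nu>j}\PP_\infty(\tau\ge\nu-j)/\gamma'=\varrho^j$. By Jensen's inequality, $\E\log(1/\pi_\nu)\le2\log\frac2{1-\varrho}$. With \eqref{eq:one} and $\gamma'\ge\gamma$, we obtain
\[
\E(b-\log L_N)^+\le\E\log^+(\gamma'\pi_\nu/L_N)+\E\log(1/\pi_\nu)\le1+2\log\frac2{1-\varrho}.
\]
At the fixed time $T$,
\[
\E(b-\log L_T)^+\le2\E e^{(b-U_T)/2}+\E Z_T^{-1}\le2e^{b/2}\varrho^T+1\le3 .
\]
Together, these give $\E\log L_{N\wedge T}\ge b-4-2\log\frac2{1-\varrho}$.

On the other hand, Wald's identity gives $\E U_{N\wedge T}\le\KL(P_0\|Q)\,D$. The process $\log Z_m$ is a submartingale, so $\E\log Z_{N\wedge T}\le\E\log Z_T=\KL(\bar P_T\|P_0^{\otimes T})$. Adding these two bounds completes the proof.\qed

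\end{document}
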